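\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{\bf Optimal second-order refinement of the causal bootstrap in stratified randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal bootstrap builds design-based confidence limits for the average treatment effect from the sharp upper bound on the variance of the weighted difference-in-means estimator. Existing statements of its second-order refinement assume that the sharp variance is a smooth functional and that the potential outcomes are nearly co-monotonic. However, the sharp variance is not differentiable, and the refinement can fail. We construct a corrected causal bootstrap whose validity needs neither assumption. Consider $n$ units in $M\le\sqrt n$ strata, with bounded outcomes satisfying a Cram\'er-type condition. The undercoverage of the corrected limits is $O[\{M/(n\log n)\}^{1/2}]$ for every such population, and so is their overcoverage for co-monotonic populations. We prove a matching lower bound, for $3\le M\le n^{1/8}$, over all limits that agree to first order with the normal limit. In this range, uniform second-order accuracy is therefore attainable if and only if $M=o(\log n)$. The same procedure adapts to smoothness: if one quantile function in each stratum is H\"older continuous of order $\beta<1$, the error falls to $O[\{M/(n\log n)\}^{(1+\beta)/2}]$.
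\end{abstract}

\section{Introduction}

Stratification is a standard way to balance covariates in randomized experiments. Under the randomization-based framework, potential outcomes are fixed and the assignment is the only random element. The weighted difference-in-means estimator is then asymptotically normal (Liu and Yang, 2020), and Berry--Esseen bounds are available (Tian et al., 2025). Its variance is not identified, but has a sharp upper bound, attained by co-monotonic potential outcomes (Aronow et al., 2014).

Imbens and Menzel (2021) based a causal bootstrap on this bound, and Yu, Zhu and Liu (2024) extended it to stratified experiments. Theorem 4 of Yu et al.\ (2024), the closest earlier result, states that the bootstrap approximates the law of the studentized estimator with error $o_P(n^{-1/2})$. Like the refinement of Imbens and Menzel (2021), it assumes Fr\'echet differentiability of the variance functional and exact or near co-monotonicity. Differentiability is a real restriction, because the sharp variance is an integral of absolute values. For such functionals the usual bootstrap is inconsistent (D\"umbgen, 1993; Fang and Santos, 2019), and locally asymptotically unbiased estimators do not exist (Hirano and Porter, 2012). It is thus unclear whether any procedure can be second-order accurate in general.

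Our first contribution is such a procedure. Coverage depends on a variance estimator mainly through its conditional mean at the boundary of the rejection region. We construct an estimator that is noisier than the plug-in estimator but has a smaller conditional bias there. With $M$ strata and no smoothness assumption, the resulting coverage error is of order $\{M/(n\log n)\}^{1/2}$. Departures from co-monotonicity only add coverage, and smoothness improves the rate automatically. The underlying Fourier approximation of the absolute value is due to Lepski et al.\ (1999); see also Cai and Low (2011). What is new here is to apply it conditionally on the treatment effect estimator, with a noise variance that is itself not identified.

Our second contribution is an Edgeworth expansion in which convexity replaces differentiability. It allows arbitrary stratum sizes and has an explicit remainder. The proof damps the characteristic function with a block of variables, as is classical for $U$-statistics (Bickel et al., 1986). We choose the block at random, so that Jensen's inequality bounds the non-smooth remainder.

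Our third contribution is a lower bound showing that the rate $\{M/(n\log n)\}^{1/2}$ is optimal. It covers every confidence limit that agrees to first order with the normal limit, whether or not it uses resampling. The two-prior method again follows Lepski et al.\ (1999) and Cai and Low (2011), but it is applied to a coverage probability rather than an estimation risk.

Section~\ref{sec:setup} sets out the framework. Section~\ref{sec:var} constructs the variance estimator, and Section~\ref{sec:boot} gives the bootstrap and its guarantees. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material that follows.

\section{Stratified Randomized Experiments}\label{sec:setup}

Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and a treatment indicator $Z_i$. Stratum $m$ has $n_m$ units, written $i\in[m]$. Independently across strata, $n_{m1}$ of them are chosen uniformly for treatment and the other $n_{m0}$ are controls. Put $\pi_m=n_m/n$ and $\rho_m=n_{m1}/n_m$. The average treatment effect $\tau$ is estimated by $\hat\tau$, the $\pi_m$-weighted average of the within-stratum differences in means. Then
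\[
\hat\tau-\tau=\frac1n\sum_m\sum_{i\in[m]}(Z_i-\rho_m)\xi_i,\qquad
\xi_i=\frac{Y_i(1)}{\rho_m}+\frac{Y_i(0)}{1-\rho_m}.
\]
We call $\sum_m\sum_{i\in[m]}(Z_i-\rho_m)u_i$ a \emph{linear statistic} with coefficients $u_i$. Two linear statistics have covariance
\begin{equation}\label{eq:cov}
\sum_m\frac{n_m\rho_m(1-\rho_m)}{n_m-1}\sum_{i\in[m]}(u_i-\bar u_m)(u_i'-\bar u_m').
\end{equation}
Let $\sigma^2=n\var(\hat\tau)$, $W=\sqrt n(\hat\tau-\tau)/\sigma$ and $\kappa=E(W^3)$.

\begin{condition}\label{c1}
There are constants $\rho_0,c_0>0$ such that (i) $0\le Y_i(z)\le1$; (ii) $\rho_0\le\rho_m\le1-\rho_0$ and $2\le n_{m1}\le n_m-2$; (iii) $\sigma^2\ge c_0$; and (iv) $M\le\sqrt n$.
\end{condition}

\begin{condition}\label{c2}
With $\omega_0=\rho_0/2$ and some $A=A_n\in[\omega_0,n]$,
\[
\cL(\omega):=\sum_m\pi_m\Big\{1-\Big|\frac1{n_m}\sum_{i\in[m]}e^{\ii\omega\xi_i}\Big|^2\Big\}\ge\frac1{\log n}
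\qquad(\omega_0<\omega\le A).
\]
\end{condition}

Condition~\ref{c1}(i) covers any known outcome range after rescaling. Condition~\ref{c2} is a quantitative non-lattice condition, and is empty when $A=\omega_0$. Suppose that one stratum holds a fixed share of the units. The condition holds for some $A\to\infty$ if the distribution of $\xi_i$ in that stratum has a non-lattice limit. It holds with $A$ of order $\sqrt n$ if that distribution is within Wasserstein distance $O(n^{-1/2})$ of a law satisfying Cram\'er's condition. Yu et al.\ (2024) instead assume that the pooled marginals are non-lattice. That does not prevent $\hat\tau$ from being lattice-valued, since stratum-specific shifts leave $\hat\tau$ unchanged.

In stratum $m$, let $G_m$, $F_m$ and $H_m$ be the distribution functions of $Y_i(1)$, of $Y_i(0)$ and of the pair. Let $\mu_{mz}$ and $S_{mz}^2$ be the mean and the variance, with divisor $n_m-1$, of $Y_i(z)$. Double integrals are over $(x,y)\in[0,1]^2$. The sharp variance is
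\[
\sigma_S^2=\sum_m\pi_m\Big(\frac{n_{m0}}{n_{m1}}S_{m1}^2+\frac{n_{m1}}{n_{m0}}S_{m0}^2+\frac{2n_m}{n_m-1}\,\mathcal C_m\Big),
\]
where $\mathcal C_m=\iint[\min\{G_m(x),F_m(y)\}-G_m(x)F_m(y)]$. The estimator $\hat\sigma_S^2$ substitutes the sample variances and the empirical distribution functions $\hat G_m,\hat F_m$ of the two arms. By Hoeffding's covariance identity,
\[
d:=\sigma_S^2-\sigma^2=\sum_m\frac{2\pi_mn_m}{n_m-1}\,d_m,\qquad
d_m=\iint[\min\{G_m(x),F_m(y)\}-H_m(x,y)].
\]
The last integrand is nonnegative, and $d=0$ exactly when every stratum is co-monotonic.

Rank-preserving imputation gives the unit of rank $j$ in arm $z$ of stratum $m$ the potential outcomes $\hat G_m^{-1}(j/n_{mz})$ and $\hat F_m^{-1}(j/n_{mz})$. We break ties arbitrarily; without ties this is the rule of Yu et al.\ (2024). A star denotes a quantity computed for the imputed population under the same design. Their Theorem 4 compares the law of $T=W\sigma_S/\hat\sigma_S$ with the conditional law of $T^*$, under assumptions that imply $d=o(n^{-1/2})$.

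\begin{remark}
That theorem places no bound on $M$, but some bound is necessary. Take balanced strata of size four with $Y_i(1)=Y_i(0)$ equal to $0,0,0,1$, plus stratum-specific shifts that make the pooled marginals non-lattice. Then $\sigma^2=\sigma_S^2=1$ and $\hat\sigma_S^2=1/2$ for every assignment, so $T$ tends to $\mathcal N(0,2)$. In each imputed stratum one potential outcome is constant. Hence $\hat\sigma_S^{*2}$ is unbiased, and $T^*$ tends to $\mathcal N(0,1)$.
\end{remark}

\section{Boundary-corrected Variance Estimator}\label{sec:var}

Put $\theta_m(x,y)=G_m(x)-F_m(y)$. Since $2\min(G,F)=G+F-|G-F|$,
\begin{equation}\label{eq:abs}
2\mathcal C_m=\mu_{m1}+\mu_{m0}-2\mu_{m1}\mu_{m0}-\iint|\theta_m|.
\end{equation}
The absolute value defeats the uncorrected bootstrap even with two large co-monotonic strata.

\begin{proposition}\label{p:fail}
Take two balanced strata of size $n/2$ with $Y_i(1)=Y_i(0)$. Let the outcomes be half zeros and half ones in the first stratum, and $2j/n$, $j=1,\dots,n/2$, in the second. For every $t>0$, $\sqrt n\{\pr^*(T^*\le t)-\pr(T\le t)\}$ converges in distribution to an almost surely positive variable.
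\end{proposition}

The procedure must therefore be changed. We seek an estimator whose mean given $W\approx t$ is close to $\sigma_S^2$. The smooth part of $\hat\sigma_S^2-\sigma_S^2$ has the linear term
\[
V=\sum_m\pi_m\Big\{\int h_{m1}\,\mathrm d(\hat G_m-G_m)+\int h_{m0}\,\mathrm d(\hat F_m-F_m)\Big\},
\]
where $h_{mz}(y)=(n_{m,1-z}/n_{mz})(y-\mu_{mz})^2+(1-2\mu_{m,1-z})y$. For the non-smooth part, put $\hat\theta_m=\hat G_m(x)-\hat F_m(y)$ and $X_m=\hat\theta_m-\theta_m$. Both $V$ and $X_m$ are linear statistics. Suppressing $(x,y)$, define
\[
\lambda=\cov(V,W),\qquad \gamma_m=\cov(X_m,W),\qquad v_m=\var(X_m)-\gamma_m^2 .
\]
Given $W\approx t$, the variable $\hat\theta_m-t\gamma_m$ is approximately $\mathcal N(\theta_m,v_m)$. We remove this noise at all frequencies up to $\Lambda_m$. For a tuning parameter $a\in[1/\log n,1/8]$, let
\[
\Lambda_m^2=8a\rho_m(1-\rho_m)(n_m-1)\log n_m,\qquad K_m(u,v)=|u|-B_m(u,v),
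\]
\[
B_m(u,v)=\frac2\pi\int_0^{\Lambda_m}\frac{e^{v\omega^2/2}-1}{\omega^2}\cos(\omega u)\,\mathrm d\omega .
\]

\begin{proposition}\label{p:bias}
Let $\zeta$ be standard normal and $v>0$. For every $\theta$,
\[
\big|EK_m(\theta+\sqrt v\,\zeta,v)-|\theta|\big|\le2\min\Big(\frac1{\Lambda_m},\frac1{\Lambda_m^2|\theta|},\frac v{|\theta|}\Big).
\]
For $v=0$ the left side is zero.
\end{proposition}

For $|t|\le\log n$, the boundary-corrected estimator $\tilde\sigma^2(t)$ is the positive part of
\begin{equation}\label{eq:est}
\hat\sigma_S^2-t\lambda^*+\sum_m\pi_m\iint\big\{|\hat\theta_m|-K_m(\hat\theta_m-t\gamma_m^*,v_m^*)\big\}.
\end{equation}
For $|t|>\log n$, put $\tilde\sigma^2(t)=\hat\sigma_S^2$. The starred coefficients are explicit by \eqref{eq:cov}. The integrand is a step function of $(x,y)$, so each double integral is a finite sum. Any convention may be used when $\sigma^*=0$.

\section{Causal Bootstrap Based on the Corrected Estimator}\label{sec:boot}

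Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1/2)$, and from now on let $z=\Phi^{-1}(1-\alpha)$.

\textbf{1. Imputation}: Form the rank-preserving imputed population.

\textbf{2. Resampling}: Re-randomize it by the actual design. Let $q^*_\alpha$ and $q^*_{1-\alpha}$ be the quantiles of the conditional law of $W^*=\sqrt n(\hat\tau^*-\tau^*)/\sigma^*$.

\textbf{3. Correction}: Compute $\tilde\sigma(z)$ and $\tilde\sigma(-z)$ from the original data.

\textbf{4. Confidence limits}: Report the lower and upper $1-\alpha$ limits
\[
\hat\tau_L=\hat\tau-\tilde\sigma(z)q^*_{1-\alpha}/\sqrt n,\qquad
\hat\tau_U=\hat\tau-\tilde\sigma(-z)q^*_{\alpha}/\sqrt n .
\]

The next condition only indexes the rate of convergence. The procedure does not use it.

\begin{condition}\label{c3}
There are constants $\beta\in[0,1]$ and $C_0\ge1$ such that, for every $m$ and every $h\ge(n_m\log n_m)^{-1/2}$, the set
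\[
\{(x,y):0<G_m(x)<1,\ 0<F_m(y)<1,\ |\theta_m(x,y)|\le h\}
\]
has area at most $C_0h^\beta$.
\end{condition}

Every population satisfies Condition~\ref{c3} with $\beta=0$. For $\beta>0$ it suffices that, in each stratum, one of the two quantile functions changes by $O\{(|u-u'|+1/n_m)^\beta\}$ between $u$ and $u'$. The other may be arbitrary. Put
\[
\varepsilon_n=\Big(\frac M{an\log n}\Big)^{(1+\beta)/2}+\frac1{A\sqrt n},\qquad r=\Big(\frac Mn\Big)^{1/2-a}.
\]
Below, $c$ and $C$ are positive constants depending only on $\rho_0,c_0,\beta,C_0,\alpha$, and $\ell$ stands for $C(\log n)^C$. They may change between appearances. Each bound holds for all large $n$, uniformly over $a$ and over the designs and populations that satisfy the conditions.

\begin{theorem}[Edgeworth expansion]\label{t1}
Let $\Psi(t)=\Phi(t)-\kappa(t^2-1)\phi(t)/6$. Under Conditions~\ref{c1}--\ref{c3},
\[
\sup_t\big|\pr\{W\le t\tilde\sigma(t)/\sigma_S\}-\Psi(t)\big|\le C\varepsilon_n+\ell r^2+\ell r\sqrt d .
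\]
\end{theorem}

The event in Theorem~\ref{t1} is $\{T\le t\}$ with $\hat\sigma_S$ replaced by $\tilde\sigma(t)$. The function $\Psi$ is the expansion for $W$ itself, so the correction removes the second-order effect of estimating the variance.

\begin{theorem}[Second-order refinement]\label{t2}
Suppose that Conditions~\ref{c1}--\ref{c3} hold.

(i) With probability at least $1-n^{-2}$,
\[
\sup_t\big|\pr\{W\le t\tilde\sigma(t)/\sigma_S\}-\pr^*(W^*\le t)\big|\le C\varepsilon_n+\ell r^2+\ell r\sqrt d .
\]

(ii) For any joint distribution of the potential outcomes,
\[
cd-C\varepsilon_n-\ell r^2\le\pr(\hat\tau_L\le\tau)-(1-\alpha)\le Cd+C\varepsilon_n+\ell r^2 .
\]
The same bounds hold for $\pr(\tau\le\hat\tau_U)$.
\end{theorem}

Thus $C\varepsilon_n+\ell r^2$ bounds the undercoverage for all populations and the absolute coverage error for co-monotonic ones. Apart from the lattice term $1/(A\sqrt n)$, its order is as follows.

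\begin{center}
\begin{tabular}{llll}
\hline
Smoothness & Tuning $a$ & Error & $o(n^{-1/2})$ when\\
\hline
none & $1/8$ & $\{M/(n\log n)\}^{1/2}$ & $M=o(\log n)$\\
$\beta<1-4a$ & fixed & $\{M/(n\log n)\}^{(1+\beta)/2}$ & $M=o(n^{\beta/(1+\beta)}\log n)$\\
$\beta=1$ & $\log\log n/\log n$ & $\ell M/n$ & $M=o(\sqrt n/\ell)$\\
\hline
\end{tabular}
\end{center}

Suppose that $d=o(n^{-1/2})$, as in Yu et al.\ (2024), and that $A\to\infty$. Then part (i) gives the error $o_P(n^{-1/2})$ in each of these ranges, with an explicit rate and no differentiability. For bounded $M$ and $A$ of order $\sqrt n$, the tuning in the last row gives the error $o(n^{-1/2})$ without smoothness and $\ell/n$ when $\beta=1$.

\section{Optimality of the Coverage Error}\label{sec:lower}

Consider $M$ balanced strata of a common even size. Let $\mathcal P_n$ be the class of co-monotonic populations satisfying Condition~\ref{c1} with $c_0=1/9$ and Condition~\ref{c2} with $A=\sqrt n$. Call a possibly randomized lower limit $L$ \emph{first-order sharp} if
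\[
\sqrt n(\hat\tau-L)/\sigma_S\to z\quad\text{in probability, uniformly over }\mathcal P_n .
\]
Some such requirement is needed, because a limit that equals $-\infty$ with probability $1-\alpha$ and $+\infty$ otherwise has exact coverage.

\begin{theorem}[Optimal rate]\label{t3}
Let $3\le M\le n^{1/8}$. There is $c>0$ such that every first-order sharp $L$ satisfies, for all large $n$,
\[
\sup_{\mathcal P_n}\big|\pr(L\le\tau)-(1-\alpha)\big|\ge c\Big(\frac M{n\log n}\Big)^{1/2}.
\]
The limit $\hat\tau_L$ with $a=1/8$ is first-order sharp and attains this rate. Consequently, in this range a first-order sharp limit with coverage error $o(n^{-1/2})$ uniformly over $\mathcal P_n$ exists if and only if $M=o(\log n)$.
\end{theorem}

Every population in $\mathcal P_n$ has $\sigma^2=\sigma_S^2$. The obstruction therefore comes from the absolute value in \eqref{eq:abs}, and not from the conservativeness of the sharp bound.

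\section{Conclusion and future work}\label{sec:end}

Second-order accurate inference with the sharp variance does not require differentiability. A variance estimator corrected at the critical value achieves it, remains valid without co-monotonicity, and has the optimal worst-case coverage error.

The lower bound is proved only for $\beta=0$ and $3\le M\le n^{1/8}$. We do not know whether the rates for $\beta>0$ are optimal. Unbounded outcomes and paired designs are not covered. Without smoothness the gain over $n^{-1/2}$ is necessarily logarithmic, and we have not studied the choice of $a$ in small samples.

\appendix
\section*{Supplementary Material}

A quantity is \emph{negligible} if it is uniformly $O(n^{-j})$ for every $j$. A statement holds \emph{typically} if it fails with negligible probability. Such failures can be ignored in expectations of variables bounded by a power of $n$. Note that $n^{-1/2}\le r\le n^{-3/16}$, and that by Jensen's inequality
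\begin{equation}\label{eq:jensen}
\sum_m\pi_mn_m^{-b}\le(M/n)^b\qquad(0\le b\le1).
\end{equation}

Let $f$ be a function of independent uniform orderings of the strata. If a transposition in stratum $m$ changes $f$ by at most $\delta_m$, Azuma's inequality gives (Maurey, 1979)
\begin{equation}\label{eq:conc}
\pr(|f-Ef|>x)\le2\exp\Big\{-x^2\Big/\Big(2\sum_mn_m\delta_m^2\Big)\Big\}.
\end{equation}
We also use two inequalities of Esseen (Feller, 1971, Section XVI.3; Petrov, 1995, Chapter 1). Let $Y$ have characteristic function $\varphi$. Let $J$ have bounded variation, a bounded derivative, limits $0$ and $1$ at $\mp\infty$, and Fourier--Stieltjes transform $\hat J$. For every $R>0$,
\begin{align}
\sup_x|\pr(Y\le x)-J(x)|&\le C\int_{-R}^R\frac{|\varphi(s)-\hat J(s)|}{|s|}\,\mathrm ds+\frac{C\sup|J'|}R,\label{eq:ess1}\\
\sup_x\pr(|Y-x|\le1/R)&\le\frac CR\int_{-R}^R|\varphi(s)|\,\mathrm ds.\label{eq:ess2}
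\end{align}

\section{Lemmas}

Lemmas~\ref{l1}--\ref{l3} use only Condition~\ref{c1}, and Condition~\ref{c2} with $1/(2\log n)$ in place of $1/\log n$. They allow any $a\in[0,1/8]$.

\begin{lemma}\label{l1}
There is $\delta_0>0$ such that a linear statistic $X$ with variance $v$ and coefficients bounded by $\delta\le\delta_0$ satisfies $|EX^3|\le C\delta v$, $|Ee^{\ii X}|\le e^{-v/4}$, and
\[
|Ee^{\ii X}-e^{-v/2}|\le C\delta ve^{-v/4},\qquad
|Ee^{\ii X}-e^{-v/2}(1-\ii EX^3/6)|\le C\delta^2(v+v^2)e^{-v/4}.
\]
\end{lemma}

\begin{proof}
We bound cumulants through a zero-free region, in the manner of Lebowitz et al.\ (2016). For complex $w$, $Ee^{wX}$ is a nonzero multiple of a product of elementary symmetric polynomials in the numbers $e^{wu_i}$. For $|w|\le3/(2\delta)$ these numbers lie in the open right half-plane. By the Gauss--Lucas theorem, no derivative of $\prod_{i\in[m]}(x+e^{wu_i})$ of order at most $n_m$ vanishes at $x=0$. Hence $Ee^{wX}\ne0$, and $\log Ee^{wX}$ is analytic on this disc.

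The expectation of a convex function of a sample sum does not decrease when sampling is done with replacement (Hoeffding, 1963, Theorem 4). With \eqref{eq:cov}, this gives $\log|Ee^{wX}|\le\log Ee^{(\mathrm{Re}\,w)X}\le Cv/\delta^2$ on the disc. By the Borel--Carath\'eodory inequality, the $j$th Taylor coefficient of $\log Ee^{wX}$ is at most $Cv\delta^{j-2}$ in modulus. Thus $\log Ee^{\ii X}=-v/2-\ii EX^3/6+O(v\delta^2)$, and we exponentiate.
\end{proof}

Let $s_0=c\sqrt n$, with $c$ so small that $s_0\le\min(1,\sigma\omega_0)\sqrt n$ and the coefficients of $s_0W$ are at most $\delta_0/2$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For a random variable $Y$, define
\[
\cE_t(Y)=\frac1{2\pi}\int\chi(s/s_0)e^{-\ii st}E(Ye^{\ii sW})\,\mathrm ds .
\]
This is a smoothed version of $E(Y\mid W=t)$ times the density of $W$. It equals $E[Ys_0\check\chi\{s_0(W-t)\}]$ for a rapidly decreasing function $\check\chi$. Hence \eqref{eq:ess2} and Lemma~\ref{l1} give
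\begin{equation}\label{eq:sup}
|\cE_t(Y)|\le C\min(\|Y\|_\infty,\ s_0E|Y|).
\end{equation}

\begin{lemma}\label{l2}
Let $X$ be a linear statistic whose coefficients are $O(1/k)$ on a union of strata with $k$ units, and zero elsewhere. Put $\gamma=\cov(X,W)$, $v=\var(X)-\gamma^2$ and $Y_t=t\gamma+\sqrt v\,\zeta$. Uniformly in $t$ and $\omega$,
\begin{equation}\label{eq:cf}
|\cE_t(e^{\ii\omega X})-\phi(t)Ee^{\ii\omega Y_t}|\le C\min(1,\ n^{-1/2}+|\omega|/k).
\end{equation}
If $f(u)=u$ or $f(u)=|u_0+u|-|u_0|$, then $|\cE_t\{f(X)\}-\phi(t)Ef(Y_t)|\le\ell/k$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $|\gamma|\le Cn^{-1/2}$. By \eqref{eq:sup} we may assume $|\omega|\le ck$, with $c$ so small that $|\gamma\omega|\le s_0/4$ and Lemma~\ref{l1} applies to $sW+\omega X$ for $|s|\le s_0$. This statistic has variance $Q=(s+\gamma\omega)^2+v\omega^2$. Its characteristic function differs from $e^{-Q/2}$ by at most $C(|s|n^{-1/2}+|\omega|/k)Qe^{-Q/4}$. The integral of this bound over $s$ is $O(n^{-1/2}+|\omega|/k)$. Removing $\chi$ from the Gaussian integral has a negligible effect, and $(2\pi)^{-1}\int e^{-\ii st-Q/2}\mathrm ds=\phi(t)Ee^{\ii\omega Y_t}$. This proves \eqref{eq:cf}.

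Let $h=k^{-1/2}\log n$. Let $f_1$ be continuous, equal to $f$ on $[-h,h]$, zero outside $[-2h,2h]$, and linear on the two remaining intervals. By \eqref{eq:conc}, $|X|\le h$ typically. Also $|Y_t|>h$ forces $|t|+|\zeta|\ge c\log n$. So replacing $f$ by $f_1$ changes both terms negligibly. The Fourier transform of $f_1$ is at most $C\min(h^2,\omega^{-2})$ in modulus. Its integral against the bound \eqref{eq:cf} is at most $\ell/k$.
\end{proof}

The next lemma is the step in which convexity replaces differentiability.

\begin{lemma}\label{l3}
Let $\Delta=b+V_1+\sum_m\pi_m\iint f_{m,x,y}(X_m)$. Here $b$ is a constant with $|b|\le\ell r$, and $V_1$ is a linear statistic with coefficients at most $\ell/n$ in modulus. Each $f_{m,x,y}$ is nonrandom and has the form
\[
f(u)=b_1(|u_0+u|-|u_0|)+g(u),
\]
with $|b_1|\le\ell$, $g(0)=0$, $|g'|\le\ell n_m^a$ and $|g''|\le\ell n_m^{a+1/2}$. Then $|\Delta|\le\ell r$ typically, and for all $t$ and $u$,
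\[
|\pr(W+\Delta\le u)-\Psi(u)+\cE_t(\Delta)|\le\ell r^2+\ell r|u-t|+C/(A\sqrt n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: erasing signs.} Order each stratum uniformly at random. Pair its first $2\min(n_{m1},n_{m0})$ units consecutively, and put the remaining units in the larger arm. Let an independent fair sign $\eta_j$ decide which member of pair $j$ is treated. This generates the design. Given the orderings, each linear statistic is affine in the signs. If pair $j$ is $(i,i')$, the coefficient of $\eta_j$ in $W$ is $w_j=(\xi_i-\xi_{i'})/(2\sigma\sqrt n)$.

Attach independent uniform variables $U_j$ to the pairs, and call pair $j$ \emph{$p$-marked} if $U_j\le p$. Let $\cF_p$ be generated by the orderings, all the $U_j$, and the signs of the pairs that are not $p$-marked. For a linear statistic $X$, the variable $X^{(p)}=E(X\mid\cF_p)$ is obtained by setting the marked signs to zero. Define $\Delta^{(p)}$ by making this replacement in $V_1$ and in every $X_m$.

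By \eqref{eq:conc}, $\|X_m^{(p)}\|_j\le\|X_m\|_j\le C(j/n_m)^{1/2}$, and similarly for $V_1$. Minkowski's inequality and \eqref{eq:jensen} give $\|\Delta^{(p)}\|_j\le\ell r\sqrt j$. Markov's inequality with $j=\log^2n$ shows that $|\Delta^{(p)}|\le\ell r$ typically, for each $p\in[0,1]$.

Put $p_0=\log^3n/n$ and $\Delta'=\Delta^{(p_0)}$. Typically at most $\log^3n$ pairs are $p_0$-marked. Erasing one sign changes $\Delta$ by at most $\ell n^{a-1}$. Hence, typically,
\begin{equation}\label{eq:close}
|\Delta-\Delta'|\le\ell r^2 .
\end{equation}

\emph{Step 2: damping.} Put $\omega=s/(\sigma\sqrt n)$ and $\Xi(s)=\sum_j\sin^2(sw_j)$. Averaging over a random pair in each stratum gives $E\,\Xi(s)\ge\rho_0n\cL(\omega)/2$. For $|\omega|\le\omega_0$ we have $|\omega(\xi_i-\xi_{i'})|\le1$, so $\cL(\omega)\ge c\omega^2\sigma^2$. A transposition changes $\Xi(s)$ by at most $C\min(\omega^2,1)$. By \eqref{eq:conc}, for each $s$ we typically have $\Xi(s)\ge cs^2$ if $|s|\le s_0$, and $\Xi(s)\ge cn/\log n$ if $s_0/2\le|s|\le\sigma A\sqrt n$.

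Let $Y$ be $\cF_p$-measurable and bounded by a power of $n$. Consider
\begin{equation}\label{eq:damp}
E(Ye^{\ii sW})\qquad\text{and}\qquad E\{YI(U_j\le p)\eta_je^{\ii sW}\}.
\end{equation}
Integrating out the marked signs produces the product of $|\cos(sw_{j'})|$ over the marked pairs, with at most one factor omitted. Given the orderings, the mean of this product is at most $\exp\{1-p\,\Xi(s)/2\}$. So both terms in \eqref{eq:damp} are negligible in each of two cases:
\begin{itemize}
\item[(a)] $\log^3n\le s^2\le s_0^2$ and $p=\log^3n/s^2$, which is at least $p_0$;
\item[(b)] $s_0/2\le|s|\le\sigma A\sqrt n$ and $p=p_0$.
\end{itemize}

\emph{Step 3: convexity.} Let $p\ge p_0$. Linearize each $f$ at $X_m^{(p)}$, using $\sgn$ as the derivative of the absolute value. This gives $\Delta'-\Delta^{(p)}=D+R$, where $D$ is a linear combination of $p$-marked signs with $\cF_p$-measurable coefficients. We claim that
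\begin{equation}\label{eq:rem}
E(\Delta'-\Delta^{(p)})^2\le\ell pr^2,\qquad E|R|\le\ell pr .
\end{equation}
Write $X=X_m$ and $X'=X^{(p_0)}$, so that $E(X'-X^{(p)})^2\le Cp/n_m$. Minkowski's inequality and \eqref{eq:jensen} give the first bound. By Taylor's theorem, the remainder from $g$ has mean modulus at most $\ell pn_m^{a-1/2}$.

The remainder from the absolute value is
\[
|u_0+X'|-|u_0+X^{(p)}|-\sgn(u_0+X^{(p)})(X'-X^{(p)}).
\]
It is nonnegative, and its last term has mean zero. By Jensen's inequality, $E|u_0+X'|\le E|u_0+X|$. Averaging $X^{(p)}$ over the marks alone gives $X-p(X-X^{(1)})$. A second use of Jensen's inequality therefore gives
\[
E|u_0+X^{(p)}|\ge E|u_0+X|-pE|X-X^{(1)}|\ge E|u_0+X|-Cpn_m^{-1/2}.
\]
So this remainder has mean at most $Cpn_m^{-1/2}$. Summing with \eqref{eq:jensen} proves \eqref{eq:rem}.

\emph{Step 4: inversion.} Put $\psi_s(x)=e^{\ii sx}-1-\ii sx$, so that $|\psi_s'(x)|\le s^2|x|$ and $|\psi_s''|\le s^2$. In case (a), expand
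\[
\psi_s(\Delta')=\psi_s(\Delta^{(p)})+\psi_s'(\Delta^{(p)})D+\psi_s'(\Delta^{(p)})R+O\{s^2(\Delta'-\Delta^{(p)})^2\}.
\]
Multiply by $e^{\ii sW}$ and take expectations. The first two terms are negligible by Step 2. By Step 1 and \eqref{eq:rem}, the last two contribute at most $\ell s^2pr^2\le\ell r^2$. In the same way $|E(\Delta'e^{\ii sW})|\le\ell pr$. For $s^2\le\log^3n$ we use $\|\Delta'\|_2\le\ell r$ instead. Thus, for all $|s|\le s_0$,
\begin{equation}\label{eq:four}
|E\{\psi_s(\Delta')e^{\ii sW}\}|\le\ell r^2\min(s^2,1),\qquad
|E(\Delta'e^{\ii sW})|\le\frac{\ell r}{1+s^2}.
\end{equation}

By the second bound, $u\mapsto\cE_u(\Delta')$ has derivative at most $\ell r$ in modulus. So $J(u)=\Psi(u)-\cE_u(\Delta')$ has a bounded derivative, and
\[
\hat J(s)=e^{-s^2/2}(1-\ii\kappa s^3/6)+\ii s\chi(s/s_0)E(\Delta'e^{\ii sW}).
\]
Apply \eqref{eq:ess1} to $W+\Delta'$, with cutoff $\sigma A\sqrt n$. By Lemma~\ref{l1} and \eqref{eq:four}, the range $|s|\le s_0/2$ contributes at most $\ell r^2$. On the rest of the range both transforms are negligible, by case (b). Hence
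\[
\sup_u|\pr(W+\Delta'\le u)-J(u)|\le\ell r^2+C/(A\sqrt n).
\]
Finally, replace $\Delta'$ by $\Delta$ and $\cE_u$ by $\cE_t$, using \eqref{eq:close}, \eqref{eq:sup} and the two derivative bounds.
\end{proof}

\begin{lemma}\label{l4}
Assume Condition~\ref{c1}. Put $e_m=d_m+n_m^{-1/2}\log n$ and $\bar e=\sum_m\pi_me_m$. Typically $\sigma^{*2}\ge c_0/2$ and, for all $m$ and $\omega$,
\begin{gather*}
|\kappa^*-\kappa|+|\lambda^*-\lambda|\le C\bar e/\sqrt n,\qquad
\iint\big(\sqrt n\,|\gamma_m^*-\gamma_m|+n_m|v_m^*-v_m|\big)\le C(e_m+\bar e),\\
|\cL^*(\omega)-\cL(\omega)|\le C\omega^2d+\ell|\omega|(M/n)^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
The imputation gives $n_mG_m^*=n_{m1}\hat G_m+\lfloor n_{m0}\hat G_m\rfloor$, and similarly for $F_m^*$. By \eqref{eq:conc} and a union bound, typically
\[
\sup|G_m^*-G_m|+\sup|F_m^*-F_m|\le Cn_m^{-1/2}\log n\quad\text{for all }m.
\]
The imputed strata are co-monotonic, so $H_m^*=\min(G_m^*,F_m^*)$. It follows that $\iint|H_m^*-H_m|\le Ce_m$ and $\sigma^{*2}=\sigma_S^{*2}=\sigma_S^2+o(1)$.

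For smooth $f$ and a law $H$ on $[0,1]^2$ with marginals $G$ and $F$,
\begin{equation}\label{eq:parts}
\int f\,\mathrm dH=f(1,1)-\int_0^1f_x(x,1)G(x)\,\mathrm dx-\int_0^1f_y(1,y)F(y)\,\mathrm dy+\iint f_{xy}H .
\end{equation}
So the joint moments of order at most three in stratum $m$ change by $O(e_m)$ under imputation. The third moment of $\sum_{i\in[m]}(Z_i-\rho_m)\xi_i$ is
\[
\frac{n_{m1}n_{m0}(n_{m0}-n_{m1})}{n_m(n_m-1)(n_m-2)}\sum_{i\in[m]}(\xi_i-\bar\xi_m)^3 .
\]
With \eqref{eq:cov}, this shows that $\sigma^2$, $\sqrt n\sigma\lambda$ and $\sqrt n\sigma^3\kappa$ are $\pi_m$-weighted sums of polynomials in those moments, with bounded coefficients. Each therefore changes by $O(\bar e)$.

Likewise, $n_m\var(X_m)$ and $\sqrt n\sigma\gamma_m$ are bounded linear combinations of within-stratum covariances among $I\{Y(1)\le x\}$, $I\{Y(0)\le y\}$, $Y(1)$ and $Y(0)$. Write each outcome as $Y=1-\int_0^1I(Y\le u)\,\mathrm du$. Each covariance is then expressed through $G_m$, $F_m$ and $H_m$, and changes by $O(e_m)$ in $L^1([0,1]^2)$. This proves the first line.

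For the last line, pass from $H_m$ to $\min(G_m,F_m)$ and then to $H_m^*$. By \eqref{eq:parts}, the first step changes the mean of $e^{\ii\omega\xi}$ by at most $C\omega^2d_m$. Under the quantile coupling, the second changes it by at most $C|\omega|(\int|G_m^*-G_m|+\int|F_m^*-F_m|)$. Now sum over $m$.
\end{proof}

\section{Proofs of Propositions~\ref{p:fail} and \ref{p:bias}}

By \eqref{eq:abs}, the $m$th summand of $\sigma_S^2$ is a polynomial in the first two moments of each arm, minus $\iint|\theta_m|$, plus $O(1/n_m)$. The same holds for $\hat\sigma_S^2$ with sample moments. These are typically within $n_m^{-1/2}\log n$ of their targets. Taylor's theorem gives, typically,
\begin{equation}\label{eq:lin}
\hat\sigma_S^2-\sigma_S^2=V-\sum_m\pi_m\iint(|\hat\theta_m|-|\theta_m|)+O(\ell M/n).
\end{equation}
We also note that a balanced stratum of size $N$ with $Y_j(1)=Y_j(0)=j/N$ satisfies
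\begin{equation}\label{eq:grid}
\Big|\frac1N\sum_je^{\ii\omega\xi_j}\Big|=\frac{|\sin2\omega|}{N|\sin(2\omega/N)|}\le1-c\qquad(\omega_0\le\omega\le\sqrt n),
\end{equation}
provided that $\sqrt n=o(N)$.

\begin{proof}[Proof of Proposition~\ref{p:fail}]
By \eqref{eq:grid}, Condition~\ref{c2} holds with $A=\sqrt n$. Put $\psi(\theta;\gamma,v)=E|\theta+t\gamma+\sqrt v\,\zeta|-|\theta|$. Equation \eqref{eq:lin} and Lemmas~\ref{l2} and \ref{l3}, with $a=0$, give
\[
\pr(T\le t)=\Psi(t)+\frac{t\phi(t)}{2\sigma_S^2}\Big\{t\lambda-\sum_m\pi_m\iint\psi(\theta_m;\gamma_m,v_m)\Big\}+O(\ell/n).
\]
By Lemma~\ref{l4} the starred formula typically holds too, and the changes in $\kappa$, $\lambda$ and $\sigma_S$ contribute $O(\ell/n)$.

In the second stratum, the set $\{|\theta_2|\le Cn^{-1/2}\log n\}$ has area $O(\ell n^{-1/2})$, and both integrands are $O(n^{-1/2})$. Off this set they are $t\gamma_2\sgn\theta_2$ and $t\gamma_2^*\sgn\theta_2$, up to negligible terms. So this stratum contributes $O(\ell/n)$ to the difference.

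In the first stratum nothing depends on $(x,y)\in[0,1)^2$, and $\theta_1=0$. We have $\sigma^2\to2/3$, $\sqrt n\gamma_1\to-(3/2)^{1/2}$ and $nv_1\to1/2$, with the same limits in probability for the starred versions. By Lemma~\ref{l1}, $\sqrt n\theta_1^*$ tends in law to $\vartheta\sim\mathcal N(0,2)$. The limit in the proposition is thus a positive multiple of $\psi(0;\gamma,v)-\psi(\vartheta;\gamma,v)$, with $\gamma=-(3/2)^{1/2}$ and $v=1/2$. This is positive for $\vartheta\neq0$, because $\theta\mapsto E|\theta+t\gamma+\sqrt v\,\zeta|$ has slope strictly between $-1$ and $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bias}]
Use $|u|=(2/\pi)\int_0^\infty(1-\cos\omega u)\omega^{-2}\mathrm d\omega$ and $E\cos\omega(\theta+\sqrt v\,\zeta)=e^{-v\omega^2/2}\cos\omega\theta$. They give
\[
EK_m(\theta+\sqrt v\,\zeta,v)-|\theta|=\frac2\pi\int_{\Lambda_m}^\infty\frac{1-e^{-v\omega^2/2}}{\omega^2}\cos(\omega\theta)\,\mathrm d\omega .
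\]
The factor multiplying the cosine is decreasing and at most $\min(\omega^{-2},v/2)$. Direct integration gives the first bound, and the second mean value theorem gives the other two.
\end{proof}

\section{Proofs of Theorems~\ref{t1} and \ref{t2}}

\begin{proof}[Proof of Theorem~\ref{t1}]
For $|t|>\log n$ the difference is negligible, by \eqref{eq:conc} and \eqref{eq:lin}. For $|t|,|u|\le\log n$ we prove the stronger bound
\begin{equation}\label{eq:two}
\big|\pr\{W\le u\tilde\sigma(t)/\sigma_S\}-\Psi(u)\big|\le C\varepsilon_n+\ell r(r+\sqrt d+|u-t|).
\end{equation}

The coefficients of $n_mX_m$ lie in $[0,1/\{\rho_m(1-\rho_m)\}]$. By \eqref{eq:cov}, both $v_m$ and $v_m^*$ lie between $0$ and $1/\{4\rho_m(1-\rho_m)(n_m-1)\}$. For $v$ in this range and $\omega\le\Lambda_m$, we have $e^{v\omega^2/2}\le n_m^a$ and $(e^{v\omega^2/2}-1)/\omega^2\le Cn_m^{a-1}$. Therefore
\begin{equation}\label{eq:B}
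|\partial_u^jB_m|\le\ell n_m^{a+(j-1)/2}\quad(j=0,1,2),\qquad|\partial_vB_m|\le\ell n_m^{a+1/2}.
\end{equation}
By \eqref{eq:B} and Lemma~\ref{l4}, removing the stars in \eqref{eq:est} typically changes it by at most
\[
\ell\sum_m\pi_mn_m^{a-1/2}(e_m+\bar e)\le\ell r\Big(\sum_m\pi_me_m^2\Big)^{1/2}\le\ell r(r+\sqrt d).
\]
Here we used the Cauchy--Schwarz inequality, \eqref{eq:jensen} and $d_m\le1$. Together with \eqref{eq:lin}, this gives, typically,
\begin{equation}\label{eq:U}
\tilde\sigma^2(t)=\sigma_S^2+U+O\{\ell r(r+\sqrt d)\},
\end{equation}
where
\[
U=V-t\lambda-\sum_m\pi_m\iint\{K_m(\theta_m-t\gamma_m+X_m,v_m)-|\theta_m|\}.
\]
By \eqref{eq:B}, $U$ has the form required in Lemma~\ref{l3}. In particular $|U|\le\ell r$ typically, so taking the positive part in \eqref{eq:est} has no effect.

We next evaluate $\cE_t(U)$ by Lemma~\ref{l2}. The term $V$ gives $\phi(t)t\lambda+O(\ell/n)$. The constants $t\lambda$ and $|\theta_m-t\gamma_m|-|\theta_m|$ are $O(\ell n^{-1/2})$, and $\cE_t(1)=\phi(t)+O(n^{-1/2})$. The Gaussian approximation of $|\theta_m-t\gamma_m+X_m|-|\theta_m-t\gamma_m|$ has error at most $\ell/n_m$. By \eqref{eq:cf}, that of $B_m$ has error at most
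\[
C\int_0^{\Lambda_m}n_m^{a-1}(n^{-1/2}+\omega/n_m)\,\mathrm d\omega\le\ell n_m^{a-1}.
\]
The shifts $t\lambda$ and $t\gamma_m$ cancel, and we obtain
\[
\cE_t(U)=-\phi(t)\sum_m\pi_m\iint\{EK_m(\theta_m+\sqrt{v_m}\,\zeta,v_m)-|\theta_m|\}+O(\ell r^2).
\]

Now apply Proposition~\ref{p:bias}. Where $G_m(x)$ or $F_m(y)$ is $0$ or $1$, we have $v_m\le C|\theta_m|/n_m$, so the integrand is $O(1/n_m)$. Split the remaining set at the levels $|\theta_m|=2^j/\Lambda_m$. By Condition~\ref{c3} its contribution is at most
\[
C\Lambda_m^{-1}\sum_{0\le j\le C\log n}2^{-j}(2^j/\Lambda_m)^\beta .
\]
For $\beta=1$ this is at most $\ell/n_m$. For $\beta<1$ it is at most $C(an_m\log n_m)^{-b}$, with $b=(1+\beta)/2<1$. By \eqref{eq:jensen}, the strata with $n_m\ge n^{1/4}$ then contribute $O(\varepsilon_n)$ in total. Since $M\le\sqrt n$, the other strata contribute at most
\[
Ca^{-b}(M/n)n^{(1-b)/4}\le Ca^{-b}(M/n)^bn^{-(1-b)/4}=O(\varepsilon_n).
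\]
Hence $|\cE_t(U)|\le C\phi(t)\varepsilon_n+\ell r^2$.

Put $\Delta=-uU/(2\sigma_S^2)$. By \eqref{eq:U}, typically $u\tilde\sigma(t)/\sigma_S=u-\Delta+O\{\ell r(r+\sqrt d)\}$. Apply Lemma~\ref{l3} at the two points $u\pm\ell r(r+\sqrt d)$. Since $|u|\phi(t)\le C+|u-t|$ and $\varepsilon_n\le Cr$, this proves \eqref{eq:two}. The same argument applies with a strict inequality in the event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By Lemma~\ref{l4}, the imputed population typically satisfies the assumptions of Lemma~\ref{l3}, with $c_0/2$ in place of $c_0$ and with $A$ replaced by
\[
A'=\max\big[\omega_0,\ \min\{A,\ c(d\log n)^{-1/2},\ (n/M)^{1/2}/\ell\}\big].
\]
Apply that lemma with $\Delta=0$, and use the bound on $\kappa^*-\kappa$. Typically,
\begin{equation}\label{eq:star}
\sup_t|\pr^*(W^*\le t)-\Psi(t)|\le\delta:=C\varepsilon_n+\ell r(r+\sqrt d).
\end{equation}
With Theorem~\ref{t1} this proves (i).

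Since $\kappa=O(n^{-1/2})$, the derivative of $\Psi$ is bounded above and below by positive constants on any fixed interval, for large $n$. So $\Psi(q)=1-\alpha$ for some $q=z+O(n^{-1/2})$, and \eqref{eq:star} gives $|q_{1-\alpha}^*-q|\le C\delta$ typically. The event $\{\hat\tau_L\le\tau\}$ is $\{W\le q^*_{1-\alpha}\tilde\sigma(z)/\sigma\}$. Up to a negligible event, it lies between the two events
\[
\{W\le u_\pm\tilde\sigma(z)/\sigma_S\},\qquad u_\pm=(q\pm C\delta)\sigma_S/\sigma .
\]
Here $|u_\pm-z|\le C(n^{-1/2}+\delta+d)$. By \eqref{eq:two},
\[
\big|\pr(\hat\tau_L\le\tau)-\Psi(q\sigma_S/\sigma)\big|\le C\varepsilon_n+\ell r^2+\ell r\sqrt d .
\]
As $z>0$, the difference $\Psi(q\sigma_S/\sigma)-\Psi(q)$ lies between $cd$ and $Cd$. Finally, $\ell r\sqrt d\le cd/2+\ell^2r^2/(2c)$. This proves (ii) for $\hat\tau_L$. The proof for $\hat\tau_U$ is the same, with $-z$ in place of $z$.
\end{proof}

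\section{Proof of Theorem~\ref{t3}}

The upper bound is Theorem~\ref{t2}(ii) with $\beta=d=0$. First-order sharpness of $\hat\tau_L$ follows from \eqref{eq:U} and \eqref{eq:star}. For the lower bound, let $N=n/M$, and let $E_n$ be the supremum in the theorem. We may assume that $E_n\le N^{-1/2}$. Put
\[
k=2\lfloor M/3\rfloor,\qquad b=n^{1/100},\qquad\delta=Mb/\sqrt N\le n^{-0.3}.
\]

\emph{Step 1: a family of populations.} In the last $M-k\ge M/3$ strata, take $Y_j(1)=Y_j(0)=j/N$. This ensures $\sigma^2\ge1/9$ and, by \eqref{eq:grid}, Condition~\ref{c2}. In this proof $\theta$ denotes a point of
\[
\Theta=\Big\{\theta\in(2\mathbb Z)^k:\ \sum_m\theta_m=0,\ \max_m|\theta_m|\le b\sqrt N\Big\}.
\]
In stratum $m\le k$, choose $|\theta_m|$ units at random. Give them the potential outcomes $(Y(1),Y(0))=(1,0)$ if $\theta_m>0$, and $(0,1)$ if $\theta_m<0$. For every other unit, let $Y(1)=Y(0)$ be an independent fair bit. Every realization belongs to $\mathcal P_n$ and has $\tau=0$.

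Let $P_\theta$ be the law of the data, averaged over this construction. In stratum $m\le k$, the observed signs $(2Z_i-1)(2Y_i-1)$ are exchangeable and independent of the assignment. Their sum $S_m$ is $\theta_m$ plus a sum of $N-|\theta_m|$ fair signs. Moreover $n\hat\tau=\sum_{m\le k}S_m+R$, where $R$ comes from the other strata and has a law free of $\theta$. Thus $(S,R)$ is sufficient, and $\psi(S,R)=\pr(L\le0\mid S,R)$ does not depend on $\theta$. Set $\psi=0$ at impossible values. Writing $P_\theta\psi$ for the expectation,
\begin{equation}\label{eq:size}
|P_\theta\psi-(1-\alpha)|\le E_n\qquad(\theta\in\Theta).
\end{equation}

\emph{Step 2: isolating the absolute value.} Let $Q_\theta$ be the law of $(S,R)$ when each $S_m$ is instead $\theta_m$ plus a sum of $N$ fair signs. Put $f(\theta)=Q_\theta\psi$ and $x_m=(S_m-\theta_m)/\sqrt N$. Under both laws, $\max_m|x_m|\le\log n$ typically. The probability function $p_j$ of a sum of $j$ fair signs satisfies
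\[
\frac{p_{j-2}(y)}{p_j(y)}=1+\frac{j-y^2}{j(j-1)} .
\]
For $y=\sqrt Nx_m$, $|x_m|\le\log n$ and $N-b\sqrt N\le j\le N$, this is $1-(x_m^2-1)/N+O(\ell bN^{-3/2})$. Multiplying $|\theta_m|/2$ such factors for each $m$ gives
\begin{equation}\label{eq:PQ}
P_\theta\psi=f(\theta)-\frac1{2N}\sum_m|\theta_m|\,Q_\theta\{\psi\cdot(x_m^2-1)\}+O(\ell\delta^2).
\end{equation}
It also shows that the two laws of $(S,R)$ are within $\ell\delta$ in total variation. By \eqref{eq:size}, $f=1-\alpha+O(\ell\delta)$ on $\Theta$.

\emph{Step 3: only the total matters.} Let $\theta\in\Theta$ satisfy $\max_m|\theta_m|\le b\sqrt N/2$, and put $\bar x=k^{-1}\sum_mx_m$. Fix $m$. Let $u$ be the vector with $m$th entry $2j(k-1)$ and all other entries $-2j$. Choose the integer $j$ so that $h=2jk/\sqrt N$ has exact order $\delta^{1/4}$. Then $\theta\pm u\in\Theta$. On $\{\max|x_{m'}|\le\log n\}$, Stirling's formula gives
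\[
\frac{\mathrm dQ_{\theta\pm u}}{\mathrm dQ_\theta}=\exp\{\pm h(x_m-\bar x)-h^2(1-1/k)/2+O(\ell M/N)\}.
\]
Since $f(\theta+u)+f(\theta-u)-2f(\theta)=O(\ell\delta)$, it follows that
\[
Q_\theta[\psi\cdot\{(x_m-\bar x)^2-(1-1/k)\}]=O(\ell\delta/h^2+\ell h^2)=O(\ell\delta^{1/2})=o(1/M).
\]
Put $\|\theta\|=(k^{-1}\sum_m\theta_m^2)^{1/2}$. Subtracting the last display from each term, the sum in \eqref{eq:PQ} becomes $Q_\theta(\psi\Gamma)+o(\|\theta\|)$, where
\[
\Gamma=\sum_m|\theta_m|(2x_m\bar x-\bar x^2-1/k).
\]
Under $Q_\theta$, the $L^4$ norms of $\sum_m|\theta_m|x_m$ and $\bar x$ are $O(\sqrt k\,\|\theta\|)$ and $O(k^{-1/2})$. Hence $Q_\theta\Gamma^2\le C\|\theta\|^2$.

Let $s_n^2=kN+\var(R)$ and $\psi_0=I(\sum_mS_m+R\le zs_n)$. Under $Q_\theta$ we have $\sum_mS_m=k\sqrt N\bar x$. The variables $\sqrt k\,\bar x$ and $R/\var(R)^{1/2}$ are independent and asymptotically standard normal. By the law of large numbers, $n\sigma_S^2/s_n^2\to1$ in probability under the construction in Step 1. First-order sharpness and the total variation bound therefore give $Q_\theta|\psi-\psi_0|\to0$, uniformly in $\theta$.

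By the Cauchy--Schwarz inequality, $Q_\theta(\psi\Gamma)=Q_\theta(\psi_0\Gamma)+o(\|\theta\|)$. By symmetry in the $x_m$ and the normal limits,
\[
Q_\theta(\psi_0\Gamma)=Q_\theta\{\psi_0\cdot(k\bar x^2-1)\}\,\frac1k\sum_m|\theta_m|
=-\Big\{\frac{kN}{s_n^2}z\phi(z)+o(1)\Big\}\frac1k\sum_m|\theta_m| .
\]
Put $g_n=kNz\phi(z)/(2s_n^2)$, which is at least $c$. We have shown that, uniformly in $\theta$,
\begin{equation}\label{eq:key}
P_\theta\psi=f(\theta)+\frac{g_n}{Nk}\sum_m|\theta_m|+o(\|\theta\|/N)+O(\ell n^{-0.6}).
\end{equation}

\emph{Step 4: two priors.} Take a smooth, even, nonnegative and nonzero function on the circle, supported in $[-\pi/4,\pi/4]$. Let $w_j$ be its squared Fourier coefficients, scaled to sum to two. They decay faster than any power of $j$. The function $\hat w(\omega)=\sum_jw_je^{\ii j\omega}$ is a positive multiple of a self-convolution. It is thus nonnegative, and it vanishes for $\pi/2\le|\omega|\le\pi$.

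Since $\hat w(\pi)=0$, the restrictions $\nu_0$ and $\nu_1$ of $(w_j)$ to the even and odd integers are probability laws. Their characteristic functions differ by $\hat w(\pi+\omega)$, which vanishes for $|\omega|\le\pi/2$. Fej\'er's identity $|j|=(2\pi)^{-1}\int_{-\pi}^\pi(1-\cos j\omega)/(1-\cos\omega)\,\mathrm d\omega$ gives
\begin{equation}\label{eq:gap}
E_{\nu_1}|J|-E_{\nu_0}|J|=\frac1{2\pi}\int_{-\pi}^\pi\frac{\hat w(\pi+\omega)}{1-\cos\omega}\,\mathrm d\omega>0 .
\end{equation}

Let $D=\lfloor(N/\log n)^{1/2}/12\rfloor$. Group the first $k$ strata in pairs. Under prior $i\in\{0,1\}$, give each pair the parameters $(2DJ,-2DJ)$, with $J\sim\nu_i$ drawn independently across pairs.

Consider the two resulting mixtures of $Q_\theta$. For one pair, the characteristic functions of the integer vector $(S_1/2,S_2/2)$ differ on $[-\pi,\pi]^2$ by
\[
\hat w\{\pi+D(\omega_1-\omega_2)\}\cos^N(\omega_1/2)\cos^N(\omega_2/2).
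\]
This vanishes unless $\max(|\omega_1|,|\omega_2|)>\pi/(4D)$. It is therefore at most $2\exp\{-\pi^2N/(128D^2)\}\le2n^{-10}$. By inversion, the two probability functions differ by at most $2n^{-10}$ at every point. Their mass outside $[-n,n]^2$ is negligible. Summing over points and pairs, the two mixtures are within $O(n^{-7})$ in total variation.

Now condition every $J$ on $|J|\le b$. This changes the mixtures and the first two moments of $|J|$ negligibly, and puts both priors on the set where \eqref{eq:key} holds. The prior means of $f(\theta)$ then differ by $O(n^{-7})$, and those of $\|\theta\|$ are $O(D)$. By \eqref{eq:gap}, the prior means of $k^{-1}\sum_m|\theta_m|$ differ by at least $cD$. Averaging \eqref{eq:key} over each prior and using \eqref{eq:size}, we obtain
\[
2E_n\ge\{c-o(1)\}D/N-O(\ell n^{-0.6}).
\]
Since $D/N$ has exact order $\{M/(n\log n)\}^{1/2}$, the theorem follows. \qed

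\end{document}
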